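\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Which Subgraph Random Walk Should Estimate Graphlet Statistics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random walks on the connected $d$-node subgraphs of a network are a standard tool for estimating $k$-node graphlet statistics under restricted access. We determine the variance of these estimators on \emph{every} connected graph, up to factors that depend only on $k$. Here the walk is the simple reversible one, and variance means asymptotic variance with no credit for negative autocorrelation. The variance is a sampling term plus an electrical energy in an explicit network on the nodes. This has two consequences. First, on every graph whose degrees follow a power law with non-integer tail exponent $\alpha$, an available value of $d$ next to $\alpha$ is optimal up to a constant, whatever the clustering or mixing time. We prove this for the sliding-window estimators with $k\le5$, and for a variant with any $k$. Second, for every $k$ and $d$, a Metropolis walk on single nodes matches the $d$-node walk on every graph, up to a constant, in both variance and relaxation time. Given the degree distribution, one such walk matches the variance of all values of $d$ at once, and on some expanders it beats all of them by a polynomial factor.
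\end{abstract}

\section{Introduction}

The relative frequencies of small connected induced subgraphs, or graphlets, summarize the local structure of a network. When a network can only be crawled, they are commonly estimated by a random walk whose states are themselves subgraphs. Chen, Li, Wang and Lui~\cite{chen} arranged such methods in a hierarchy. At \emph{level} $d$, the walk moves among connected $d$-node sets, and a window of $k-d+1$ consecutive states supplies a $k$-node sample.

\textbf{Research Problem.} Which level should be used, and what is gained by walking on subgraphs at all? From experiments and a heuristic argument, Chen et al.\ concluded that smaller levels are better. They recommended $d=1,2,2$ for $k=3,4,5$. We want to know for which graphs such advice is correct, and why.

\textbf{Challenges.} Upper bounds on the sample size cannot rank two estimators. A ranking needs matching lower bounds on the same graph, and these must account for the correlation between samples. Moreover, different levels have different state spaces and stationary distributions, so they cannot be compared transition by transition.

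\subsection{Related Works and Existing Problems}

Subgraph walks were introduced by Bhuiyan et al.~\cite{guise} and Wang et al.~\cite{wang}. The method PSRW of~\cite{wang} is level $k-1$ of the hierarchy, and the estimator of Hardiman and Katzir~\cite{hk} is level $1$ for $k=3$. The sample bound in~\cite{chen} multiplies the largest importance weight by the unknown mixing time of the subgraph walk. The variance comparison in that paper assumes independent samples.

Later theory concentrated on mixing times~\cite{bcklp,abh,bressan}. Bressan~\cite{bressan}, using a slightly stricter adjacency, showed that each level multiplies the relaxation time by at most $\mathrm{poly}(d)\,\Delta/\delta$, where $\Delta$ and $\delta$ are the extreme degrees. He also showed that the resulting bound is nearly tight in the worst case. Other methods walk on nodes and grow a graphlet around the current node~\cite{waddle,lifting}, or bias the walk by degree to sample triples~\cite{rahman,chen}. Bera and Seshadhri~\cite{bera} proved sublinear bounds for counting triangles. To our knowledge, none of these works determines the variance of a subgraph walk on a given graph, or proves that a walk on nodes is always as good.

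We borrow several ideas. Assigning a graphlet to a node of largest degree, and comparing consecutive levels through a line graph, both appear in~\cite{bressan}. Our growth step is a form of lifting~\cite{lifting}. The variational view of asymptotic variance is due to Kipnis and Varadhan~\cite{kv}, and comparison along paths follows Diaconis and Saloff-Coste~\cite{dsc}. The weight in Corollary~\ref{cor:all} combines defensive mixtures~\cite{hesterberg} with the cumulative weighting of Hesselbo and Stinchcombe~\cite{hs}.

\subsection{Our Contributions}

\noindent\textbf{Tight analysis.} We show that the walk at any level is governed by the node of largest degree in its state. This gives two-sided formulas for its variance and relaxation time on every connected graph (Theorem~\ref{thm:formula}).

\noindent\textbf{A rule for the level.} We bound the ratio between the variances of consecutive levels using the degree sequence alone (Theorem~\ref{thm:levels}). For degrees with tail exponent $\alpha$, the variance is, up to constants, nonincreasing below $\alpha$ and nondecreasing above it. The result covers the window estimators for $k\le5$, and a variant for every $k$. It proves that the recommendation $d=2$ for $k=4,5$ is optimal up to a constant when $\alpha<2$. The general advice to prefer smaller levels is false: for instance, PSRW can beat every lower level by a polynomial factor (Theorem~\ref{thm:examples}).

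\noindent\textbf{A walk on nodes suffices.} For each level we give a walk on nodes that uses only local information and matches that level on every graph, for every $k$ and every statistic (Theorem~\ref{thm:node}). If the degree distribution is known, a single walk matches the variance of all levels (Corollary~\ref{cor:all}), and it can be polynomially better than all of them.

\noindent\textbf{Scope.} All comparisons are up to factors depending on $k$, which we do not optimize. Cost is counted in steps, without caching, and variance is as in Definition~\ref{def:var}. We do not treat the non-backtracking variant of~\cite{chen}.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:framework}--\ref{sec:node} present the three results, Section~\ref{sec:impl} discusses implementation, and Section~\ref{sec:eval} gives the separating examples. Proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}

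\subsection{Notations and Definitions}

Let $k\ge3$ and $1\le d\le k-1$. Let $G=(V,E)$ be a simple connected graph with $n\ge k$ nodes. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$. Node $v$ has degree $D_v\in[\delta,\Delta]$, where $\delta$ and $\Delta$ are the minimum and maximum degree, and $M_j=\sum_v D_v^{\,j}$.

\noindent\textbf{Top node.} Order the nodes by degree, breaking ties in a fixed way, and write $v\prec u$ for this order. The largest node of a set $X$ is $\tp X$, and its degree is $D_X$.

\noindent\textbf{Subgraph relationship graph.} Let $H^{(j)}$ be the family of $j$-node sets that induce connected subgraphs, and let $C=|H^{(k)}|$. For $d\ge2$, the graph $G^{(d)}=(H^{(d)},R^{(d)})$ joins two sets when they have $d-1$ common nodes. We put $G^{(1)}=G$. Members of $H^{(d)}$ are called \emph{states}. We use three facts.
\begin{itemize}
\item[(F1)] A connected set of at least two nodes has two different nodes, each of which can be removed without disconnecting it. Two leaves of a spanning tree will do.
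\item[(F2)] The subgraph relationship graphs of a connected graph are connected~\cite[Theorem 3.1]{wang}.
\item[(F3)] A connected set of nodes of degree at most $D$ can be extended to a connected set by $j$ more such nodes in $O(D^j)$ ways, if the result has at most $2k$ nodes. To see this, add neighbors one at a time.
\end{itemize}

\begin{lemma}\label{lem:count}
For $X\in H^{(d)}$, let $N_X$ count the sets in $H^{(d+1)}$ that contain $X$. Both $N_X$ and the degree of $X$ in $G^{(d)}$ are $\asymp D_X$. Moreover, $|R^{(d)}|\asymp|H^{(d+1)}|\asymp M_d$.
\end{lemma}

\noindent\textbf{Problem definition.} Given a statistic $F:H^{(k)}\to\mathbb R$, estimate its mean $\bar F$. The indicator of an isomorphism type gives a graphlet concentration. We write $f=(F-\bar F)/C$, so that $\sum_S f(S)=0$.

\subsection{Random Walk and Markov Chain}

Let $(X_t)$ be a finite, irreducible, reversible Markov chain started from its stationary distribution $\pi$. Put $\cE(h)=\E(h(X_1)-h(X_0))^2$. The relaxation time is
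\[
\tau=\frac1{1-\lambda_2}=\sup_h \frac{2\Var_\pi h}{\cE(h)} .
\]
Suprema of ratios range over nonzero denominators, and are $0$ if there are none.

\begin{definition}
A \emph{sampler} applies a fixed rule to the window $X_t,\dots,X_{t+l-1}$, with $l\le k$, and to fresh random bits. It outputs a set $S_t\in H^{(k)}$ or fails. Let $p(S)=\Pr[S_t=S]$. The sampler is \emph{complete} if $p(S)>0$ for all $S\in H^{(k)}$.
\end{definition}

After $N$ steps, a complete sampler returns
\begin{equation}\label{eq:est}
\hat F=\frac{\sum_t F(S_t)/p(S_t)}{\sum_t 1/p(S_t)},
\end{equation}
where failures are omitted. Let $\xi_t=f(S_t)/p(S_t)$, with $\xi_t=0$ on failure, and write $\xi=\xi_0$. The error $\hat F-\bar F$ is the average of the $\xi_t$ times a factor that tends to $1$. Its asymptotic variance is therefore $\sigma^2=\lim_N N^{-1}\Var\sum_{t<N}\xi_t$.

\begin{definition}\label{def:var}
The \emph{variance} of a complete sampler is $\nu=\sigma^2+\E\xi^2$. For an incomplete sampler we put $\nu=\infty$.
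\end{definition}

\noindent\textbf{\emph{Remarks:}} Independent samples would have asymptotic variance $\E\xi^2$. So $\sigma^2\le\nu\le2\sigma^2$ unless the walk outperforms independent sampling. This never happens for PSRW (Appendix~\ref{app:prelim}). In all cases, $\nu$ is exactly the asymptotic variance obtained when each sample is kept with probability $1/2$.

The next lemma says that a sample may be credited to any state that the chain reaches easily.

\begin{lemma}\label{lem:var}
Consider a complete sampler. Let $Y$ be a state determined by the window and the random bits at time $0$. If $\E(h(Y)-h(X_0))^2\lesssim\cE(h)$ for all $h$, then
\[
\nu\asymp\E\xi^2+\sup_h\frac{(\E[\xi\,h(Y)])^2}{\cE(h)} .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{General Framework}\label{sec:framework}

\subsection{Samplers at Level $d$}

We study two samplers driven by the simple random walk on $G^{(d)}$. For either one, $p_d$ and $\nu_d$ denote its probabilities and variance. The relaxation time of the walk is $\tau_d$.

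\noindent\textbf{Window sampler.} Take $l=k-d+1$ and output the union of the window if it has $k$ nodes. With~\eqref{eq:est}, this is the estimator of~\cite{chen} with corresponding state sampling. Only $O(1)$ windows have a given union $S$, so Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:window}
M_d\,p_d(S)\asymp\max\prod_{i=2}^{l-1}\frac1{D_{X_i}} .
\end{equation}
The maximum is over walks $X_1,\dots,X_l$ with union $S$, and is $0$ if there are none. This sampler can be incomplete. For example, level $1$ misses the $4$-node star.

\noindent\textbf{Growth sampler.} To \emph{grow} a connected set $U$, choose a uniform node of the current set and then a uniform neighbor of that node. Fail if the neighbor is already in the set, and add it otherwise. Stop at $k$ nodes. Let $\gamma(U,S)$ be the probability of ending at $S$. The growth sampler grows $U=X_t\cup X_{t+1}$ and keeps the result $S$ if $\tp S=\tp U$. It is complete for all $k$ and $d$, and
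\begin{equation}\label{eq:growth}
M_d\,p_d(S)\asymp\sum_{U\in H^{(d+1)}:\ \tp S\in U\subseteq S}\gamma(U,S).
\end{equation}

\subsection{The Network of Top Nodes}

A state that contains a hub quickly replaces its other nodes, so the hub is all that the walk remembers. For $\varphi:V\to\mathbb R$, define
\[
Q_d(\varphi)=\sum_{\substack{X\in H^{(d)},\,U\in H^{(d+1)}\\X\subset U}}\big(\varphi(\tp U)-\varphi(\tp X)\big)^2
=\sum_{v\prec u}w_d(v,u)\big(\varphi(u)-\varphi(v)\big)^2 .
\]
Here $w_d(v,u)$ counts the states with top $v$ that contain a neighbor of $u$. We regard these numbers as conductances on $V$. For $d=1$ the network is $G$ itself.

\noindent\textbf{\emph{Example:}} Join the centers of two stars with $D\ge k$ leaves by a path of $r$ edges. The conductance $w_d$ between the centers is $\asymp D^{d-r}$ if $r\le d$, and is $0$ otherwise. A higher level thus creates stronger and longer links between hubs.

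For $h:H^{(d)}\to\mathbb R$, let $\cD_d(h)=\sum_{XX'\in R^{(d)}}(h(X)-h(X'))^2$.

\begin{lemma}\label{lem:top}
Every $\varphi$ satisfies $\cD_d(\varphi\circ\tp)\asymp Q_d(\varphi)$. For every $h:H^{(d)}\to\mathbb R$ there is a $\varphi:V\to\mathbb R$ with
\[
Q_d(\varphi)+\sum_{X\in H^{(d)}}D_X\big(h(X)-\varphi(\tp X)\big)^2\lesssim\cD_d(h).
\]
\end{lemma}

\subsection{Variance and Relaxation Time}

Place the charge $f(S)$ of each graphlet on its top node. Define the total charge of a node and the resulting energy by
\[
b(v)=\sum_{S:\ \tp S=v}f(S),\qquad T_d=\sup_\varphi\frac{(b\cdot\varphi)^2}{Q_d(\varphi)},
\]
where $b\cdot\varphi=\sum_v b(v)\varphi(v)$. If $Q_d(\varphi)=0$, then $\varphi\circ\tp$ is constant on $H^{(d)}$ by (F2), and so $b\cdot\varphi=0$. Hence $(b\cdot\varphi)^2\le T_dQ_d(\varphi)$ for every $\varphi$.

\begin{theorem}\label{thm:formula}
For every graph $G$ and statistic $F$, a complete window or growth sampler at level $d$ has
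\begin{equation}\label{eq:formula}
\nu_d\asymp\sum_S\frac{f(S)^2}{p_d(S)}+M_d\,T_d .
\end{equation}
The relaxation time of the walk satisfies
\[
\tau_d\asymp1+\sup_\varphi\frac{\min_{\mu\in\mathbb R}\sum_{X\in H^{(d)}}D_X(\varphi(\tp X)-\mu)^2}{Q_d(\varphi)} .
\]
\end{theorem}

\noindent\textbf{\emph{Remarks:}} The proofs are in Appendix~\ref{app:formula}. The first term of~\eqref{eq:formula} is the cost of drawing graphlets with unequal probabilities. The second is the cost of traveling between regions where the statistic differs. The two costs add.

The proof uses only that $\E[\xi;\,S_0=S]=f(S)$. So~\eqref{eq:formula} also holds for the basic estimator of~\cite{chen}, with its own $\E\xi^2$ as the first term. That term is no smaller, by Cauchy--Schwarz. Every lower bound on $\nu_d$ therefore applies to the basic estimator too.

\section{Choosing the Level}\label{sec:levels}

\begin{theorem}\label{thm:levels}
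Let $1\le d\le k-2$. Consider the growth samplers at levels $d$ and $d+1$, or the window samplers if $d=k-2$ or $d=k-3\ge2$. Both samplers are complete, and for every graph and statistic,
\[
\frac{M_{d+1}}{\Delta M_d}\,\nu_d\ \lesssim\ \nu_{d+1}\ \lesssim\ \frac{M_{d+1}}{\delta M_d}\,\nu_d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:levels}. Call the levels covered by the theorem \emph{available}. For growth samplers every level is available. For window samplers with $k=3,4,5$, the available levels are $\{1,2\}$, $\{2,3\}$ and $\{2,3,4\}$. These are exactly the levels tested in~\cite{chen}.

\begin{definition}
The graph has \emph{tail exponent} $\alpha>0$ with constant $B$ if, for integers $1\le j\le k-1$, we have $M_j\le Bn\delta^j$ when $j\le\alpha$ and $M_j\le B\Delta^j$ when $j\ge\alpha$.
\end{definition}

Suppose the $i$-th largest degree is within a constant factor of $\delta(n/i)^{1/\alpha}$. This is a power law whose density has exponent $\alpha+1$. Summing $i^{-j/\alpha}$ shows that $B$ can be taken independent of $n$ when $\alpha$ is not an integer, and logarithmic in $n$ otherwise.

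\begin{corollary}\label{cor:rule}
Let $G$ have tail exponent $\alpha$ with constant $B$. For consecutive available levels and every statistic,
\[
\nu_{d+1}\lesssim B\nu_d\quad\text{if }d+1\le\alpha,\qquad\qquad
\nu_d\lesssim B\nu_{d+1}\quad\text{if }d\ge\alpha .
\]
Up to a factor depending on $k$ and $B$, the best available level is therefore the largest one that is at most $\alpha$, or the smallest one that is at least $\alpha$.
\end{corollary}

\begin{proof}
In the first case $M_{d+1}\le Bn\delta^{d+1}\le B\delta M_d$. In the second case $\Delta M_d\le B\Delta^{d+1}\le BM_{d+1}$. Apply Theorem~\ref{thm:levels}.
\end{proof}

\noindent\textbf{\emph{Example:}} Take $k=5$ and bounded $B$. If the density exponent lies between $2$ and $3$, then $\nu_2\lesssim\nu_3\lesssim\nu_4$, which is the order observed in~\cite{chen}. If it exceeds $5$, then $\nu_4\lesssim\nu_3\lesssim\nu_2$. Neither statement assumes anything about how the edges are arranged.

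\section{Improved Estimation}\label{sec:node}

By Theorem~\ref{thm:formula}, a higher level offers more time at hubs and stronger links between nearby hubs. A walk on nodes can offer both.

Let $\psi$ be a positive nondecreasing function on the degrees of $G$, and let $Z=\sum_vD_v\psi(D_v)$. At node $v$, the \emph{node sampler} does the following.
\begin{enumerate}
\item Grow the set $\{v\}$ and output the result.
\item Choose $r$ uniformly from $\{1,\dots,k-1\}$. Run a simple random walk on $G$ for $r$ steps from $v$, ending at $u$.
\item Move to $u$ with probability $\min\{1,\psi(D_u)/\psi(D_v)\}$, and otherwise stay at $v$.
\end{enumerate}
The chain is reversible with $\pi(v)=D_v\psi(D_v)/Z$, and the sampler is complete. Write $\nu_\psi$ for its variance and $\tau_\psi$ for its relaxation time. The acceptance test is made only after all $r$ steps, which lets the walk cross the low-degree nodes between two hubs.

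\begin{theorem}\label{thm:node}
Suppose that
\begin{equation}\label{eq:dom}
\frac{\psi(D_v)}{Z}\ge\frac{D_v^{\,d-1}}{A\,M_d}\qquad\text{for all }v\in V .
\end{equation}
Then $\nu_\psi\lesssim A\nu_d$ for every statistic, for both the window and the growth sampler at level $d$. For $\psi(x)=x^{d-1}$, every graph satisfies
\[
\nu_\psi\lesssim\nu_d\qquad\text{and}\qquad\tau_\psi\lesssim\tau_d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:node}. To match all levels at once, let $\vol(x)=\sum_{u:D_u\ge x}D_u$ and
\[
\psi^*(x)=\sum_{j=1}^{k-1}\frac{x^{j-1}}{M_j}+\frac1{(1+\ln M_1)\vol(x)} .
\]

\begin{corollary}\label{cor:all}
For every graph and statistic, $\nu_{\psi^*}\lesssim\min_{1\le d\le k-1}\nu_d$. Moreover, $\psi^*$ satisfies~\eqref{eq:dom} for every real $d\ge1$ with $A=k(1+\ln M_1)$.
\end{corollary}

\begin{proof}
List the $M_1$ half-edges by decreasing degree of their node. The node $v$ of the $i$-th half-edge has $\vol(D_v)\ge i$, so $\sum_vD_v/\vol(D_v)\le1+\ln M_1$ and $Z\le k$. The first part of $\psi^*$ now gives~\eqref{eq:dom} with $A=k$ at every level. The second part gives the last claim, since $M_d\ge x^{d-1}\vol(x)$.
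\end{proof}

\section{Implementation Details}\label{sec:impl}

\noindent\textbf{Cost of a step.} The node sampler makes $O(k)$ degree and random-neighbor queries and $O(k^2)$ adjacency tests per step. It needs no table of graphlet types.

\noindent\textbf{Computing the weights.} The constant $Z$ cancels in~\eqref{eq:est}, so it suffices to compute $a(S)=Zp(S)$. Set $a(\{v\})=D_v\psi(D_v)$. For larger subsets $U\subseteq S$, use
\[
a(U)=\sum_{y\in U}\frac{a(U\setminus\{y\})}{|U|-1}\sum_{x\in U:\ xy\in E}\frac1{D_x} .
\]
This takes at most $2^kk^2$ terms.

\noindent\textbf{Choosing $\psi$.} The choice $x^{d-1}$ needs no global information. The choice $\psi^*$ needs the degree distribution, although any nondecreasing approximation of $\psi^*$ within a constant factor satisfies~\eqref{eq:dom} with a constant loss. The estimator is consistent for every $\psi$.

\section{Evaluation on Explicit Graphs}\label{sec:eval}

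The differences between the samplers can be polynomial, even when $G$ is an expander and the better sampler has sublinear variance.

\begin{theorem}\label{thm:examples}
Fix a real $\alpha\in[1,k-1]$. For every large integer $s$ there is a graph with $n\asymp s^{k\alpha}$ nodes and $\tau_1=O(1)$ with the following property. Let $F$ be the indicator of the $k$-clique, scaled to have mean $1$. Every complete window or growth sampler at level $d$ has
\[
\nu_d\asymp n^{1-1/k}\big(s^{\alpha-d}+s^{(k-1)(d-\alpha)}\big),
\qquad\text{while}\qquad
\nu_{\psi^*}\lesssim n^{1-1/k}\log n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:examples}. If $\alpha$ is an integer, a complete sampler at level $\alpha$ beats every other level by a factor $\gtrsim n^{1/(k\alpha)}$. So each available level is the best one on some graph. If $\alpha=3/2$, the node sampler beats every level by a factor $\gtrsim n^{1/(3k)}/\log n$.

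\section{Conclusion}

A subgraph walk behaves, up to constants, like a walk of its top node. This reduces the choice among the available levels to the degree sequence, and it shows that a walk on nodes can replace every level. We leave open the best dependence of the constants on $k$, the non-backtracking variants, and the ranking of window samplers with more than four states in a window.

\appendix

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:var}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $G$ is connected and $n>d$, we have $\max\{1,D_X-d+1\}\le N_X\le dD_X$. Each neighbor $X'$ of $X$ gives a set $X\cup X'\in H^{(d+1)}$. By (F1), each $U\in H^{(d+1)}$ contains between $2$ and $d+1$ states, and these are pairwise adjacent. So the degree of $X$ is $\asymp N_X\asymp D_X$, and $|R^{(d)}|\asymp|H^{(d+1)}|$.

By (F3), node $v$ is the top of $O(D_v^d)$ sets in $H^{(d+1)}$. It belongs to at least $\max\{1,\binom{D_v}{d}\}\gtrsim D_v^d$ of them. Summing over $v$ gives $|H^{(d+1)}|\asymp M_d$.
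\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $P$ be the transition matrix and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\pi)$. On functions of mean zero, $[a,a']=\langle a,(I-P)^{-1}a'\rangle$ is an inner product. Since $\cE(h)=2\langle h,(I-P)h\rangle$,
\[
[a,a]=2\sup_h\frac{\langle a,h\rangle^2}{\cE(h)} .
\]
Define functions $a_0,a_1,y$ by
\[
\langle a_0,h\rangle=\E[\xi h(X_0)],\qquad
\langle a_1,h\rangle=\E[\xi h(X_{l-1})],\qquad
\langle y,h\rangle=\E[\xi h(Y)] .
\]
They have mean zero because $\E\xi=0$. We have $\E(h(X_{l-1})-h(X_0))^2\le l^2\cE(h)$. This, the hypothesis and Cauchy--Schwarz give $[a_i-y,a_i-y]\lesssim\E\xi^2$ for $i=0,1$. Each $a_i$ is a conditional expectation of $\xi$, so $\langle a_i,a_i\rangle\le\E\xi^2$.

For $t\ge l$, the Markov property gives $\E[\xi_0\xi_t]=\langle a_1,P^{t-l+1}a_0\rangle$. Each earlier covariance is at most $\E\xi^2$ in absolute value. On functions of mean zero, the eigenvalues $\lambda$ of $P$ lie in $[-1,1)$, and $\sum_{j\ge1}\lambda^j$ has Ces\`aro sum $(1-\lambda)^{-1}-1$. Therefore
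\begin{align*}
\sigma^2&=\E\xi^2+2\lim_{N}\sum_{t=1}^{N}\Big(1-\frac tN\Big)\E[\xi_0\xi_t]
=2[a_1,a_0]+O(\E\xi^2)\\
&=2[y,y]+O\Big(\sqrt{[y,y]\,\E\xi^2}+\E\xi^2\Big).
\end{align*}
Thus $[y,y]-O(\E\xi^2)\le\sigma^2\le3[y,y]+O(\E\xi^2)$. As $\sigma^2\ge0$, this gives $\nu\asymp\E\xi^2+[y,y]$.
\end{proof}

For PSRW, $\xi$ is a symmetric function of $X_0$ and $X_1$. Then $a_0=a_1$, and the covariance formula holds for all $t\ge1$. Hence $\sigma^2=\E\xi^2+2[a_0,a_0]\ge\E\xi^2$.

\section{Proofs of Lemma~\ref{lem:top} and Theorem~\ref{thm:formula}}\label{app:formula}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Group the edges of $G^{(d)}$ by their union $U$. Between $1$ and $d$ states inside $U$ contain $\tp U$. The only other possible state is $U\setminus\{\tp U\}$, and it is adjacent to all of these. Hence $Q_d(\varphi)\le\cD_d(\varphi\circ\tp)\le dQ_d(\varphi)$.

Given $h$, let $\varphi(v)$ be its mean over the family $\mathcal X_v$ of states with top $v$, or $0$ if that family is empty. It suffices to prove
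\begin{equation}\label{eq:local}
\sum_vD_v\sum_{X\in\mathcal X_v}(h(X)-\varphi(v))^2\lesssim\cD_d(h).
\end{equation}
Indeed, \eqref{eq:local} and Lemma~\ref{lem:count} give $\cD_d(h-\varphi\circ\tp)\lesssim\cD_d(h)$, and so $Q_d(\varphi)\lesssim\cD_d(h)$. For $d=1$ the left side of~\eqref{eq:local} vanishes. For $d\ge2$ and nonempty $\mathcal X_v$, we use
\begin{equation}\label{eq:pairs}
\sum_{X\in\mathcal X_v}(h(X)-\varphi(v))^2=\frac1{2|\mathcal X_v|}\sum_{X,X'\in\mathcal X_v}(h(X)-h(X'))^2 .
\end{equation}

\emph{Nodes with $D_v<6d$.} For $X,X'\in\mathcal X_v$, the set $X\cup X'$ is connected. Apply (F2) to the subgraph it induces. This gives a path of length $O(1)$ from $X$ to $X'$ in $G^{(d)}$ that stays inside $X\cup X'$. All nodes involved have degree below $6d$. By (F3), each edge of $G^{(d)}$ lies on the paths of $O(1)$ triples $(v,X,X')$. Cauchy--Schwarz along the paths bounds the contribution of these nodes to~\eqref{eq:local} by $O(\cD_d(h))$.

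\emph{Nodes with $D=D_v\ge6d$.} For each $X\in\mathcal X_v$, use (F1) to order $X\setminus\{v\}$ as $x_1,\dots,x_{d-1}$ so that every set $X\setminus\{x_1,\dots,x_i\}$ is connected. For a sequence $y=(y_1,\dots,y_{d-1})$ of distinct neighbors of $v$ outside $X$, put
\[
X^i=(X\setminus\{x_1,\dots,x_i\})\cup\{y_1,\dots,y_i\}.
\]
These states form a path from $X$ to $\{v,y_1,\dots,y_{d-1}\}$, and the endpoint does not depend on $X$. For any $X,X'\in\mathcal X_v$, at least $(D/2)^{d-1}$ sequences avoid both. Compare $X$ with $X'$ through the common endpoint, and average over these sequences. Then~\eqref{eq:pairs} gives
\[
\sum_{X\in\mathcal X_v}(h(X)-\varphi(v))^2\lesssim D^{1-d}\sum_{X,y}\sum_{i=1}^{d-1}\big(h(X^{i-1})-h(X^i)\big)^2 .
\]
Fix $v$, $i$ and the edge $X^{i-1}X^i$. They determine $x_i,\dots,x_{d-1}$ and $y_1,\dots,y_i$ up to $O(1)$ choices. All nodes of $X$ have degree at most $D$, so (F3) leaves $O(D^{i-1})$ choices for $X$. The rest of $y$ has at most $D^{d-1-i}$ choices. Each edge therefore occurs $O(D^{d-2})$ times.

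After multiplication by $D$, the contribution of $v$ to~\eqref{eq:local} is at most a constant times the part of $\cD_d(h)$ on edges whose states both contain $v$. Each edge is counted for fewer than $d$ nodes $v$, which proves~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
By Lemma~\ref{lem:count}, $\pi(X)\asymp D_X/M_d$ and $\cE(h)\asymp\cD_d(h)/M_d$. When either sampler succeeds, some state of its window has the same top as $S_0$. Let $Y$ be the first such state, and let $Y=X_0$ on failure. The difference $|h(Y)-h(X_0)|$ is at most the sum of the absolute increments of $h$ along the window, so Lemma~\ref{lem:var} applies. Moreover,
\[
\E\xi^2=\sum_S\frac{f(S)^2}{p_d(S)},\qquad\E[\xi\,\varphi(\tp Y)]=b\cdot\varphi .
\]
Taking $h=\varphi\circ\tp$ in Lemma~\ref{lem:var} proves the lower bound in~\eqref{eq:formula}.

For the upper bound, take any $h$ and the function $\varphi$ of Lemma~\ref{lem:top}. Since $\Pr[Y=X]\le l\pi(X)$, that lemma gives $\E(h(Y)-\varphi(\tp Y))^2\lesssim\cE(h)$. Therefore
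\[
(\E[\xi h(Y)])^2\lesssim(b\cdot\varphi)^2+\E\xi^2\,\cE(h)\lesssim(M_dT_d+\E\xi^2)\,\cE(h).
\]

The lower bound on $\tau_d$ follows from $\tau_d\ge1/2$ and the test functions $\varphi\circ\tp$. For the upper bound, Lemma~\ref{lem:top} gives, for every $\mu$,
\[
\sum_XD_X(h(X)-\mu)^2\lesssim\cD_d(h)+\sum_XD_X(\varphi(\tp X)-\mu)^2 .
\]
Minimize over $\mu$ and use $Q_d(\varphi)\lesssim\cD_d(h)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:levels}}\label{app:levels}

Put $q_d=M_dp_d$ and $L_d=\sum_Sf(S)^2/q_d(S)$. Theorem~\ref{thm:formula} reads $\nu_d\asymp M_d(L_d+T_d)$. We compare the two terms separately. Let $m_j(v)$ count the sets in $H^{(j)}$ with top $v$.

\begin{lemma}\label{lem:energy}
For $1\le d\le k-2$,
\[
T_d\lesssim\Delta T_{d+1}\qquad\text{and}\qquad
\delta T_{d+1}\lesssim T_d+\sum_{v:\ b(v)\ne0}\frac{b(v)^2}{m_{d+1}(v)} .
\]
\end{lemma}

\begin{proof}
Let $UU'$ be an edge of $G^{(d+1)}$ and $W=U\cup U'$. By (F2) inside $W$, a state of $H^{(d)}$ contained in $U$ is joined by a path of states to one contained in $U'$. Insert the union between each two consecutive states. This links $U$ to $U'$ by $O(1)$ containments $X\subset U''\subset W$, with $X\in H^{(d)}$ and $U''\in H^{(d+1)}$. Each $U''$ lies in $O(\Delta)$ sets $W$. Hence
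\[
Q_{d+1}(\varphi)\asymp\cD_{d+1}(\varphi\circ\tp)\lesssim\Delta Q_d(\varphi),
\]
which gives the first inequality.

For the second, fix $\varphi$ and put $\eta=Q_{d+1}(\varphi)/\delta$. For $X\in H^{(d)}$, let $h(X)$ be the mean of $\varphi(\tp U)$ over the $N_X\gtrsim\delta$ sets $U\in H^{(d+1)}$ containing $X$. Two distinct such sets are adjacent in $G^{(d+1)}$ and determine $X$. So
\[
\sum_{X\subset U}(h(X)-\varphi(\tp U))^2=\sum_X\frac1{2N_X}\sum_{U,U'\supset X}(\varphi(\tp U)-\varphi(\tp U'))^2\lesssim\eta .
\]
Comparing adjacent states through their union gives $\cD_d(h)\lesssim\eta$. Apply Lemma~\ref{lem:top} to $h$ and call the resulting function $\varphi'$. Then $Q_d(\varphi')\lesssim\eta$.

For each $U\in H^{(d+1)}$, use (F1) to choose a state $X\subset U$ containing $\tp U$. Compare $\varphi(\tp U)$ with $\varphi'(\tp U)$ through $h(X)$. Each $X$ is chosen $O(D_X)$ times, so
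\[
\sum_vm_{d+1}(v)(\varphi(v)-\varphi'(v))^2\lesssim\eta .
\]
Note that $m_{d+1}(v)>0$ whenever $b(v)\ne0$. Write $b\cdot\varphi=b\cdot\varphi'+b\cdot(\varphi-\varphi')$. The square of the first term is at most $T_dQ_d(\varphi')$, and Cauchy--Schwarz bounds the second.
\end{proof}

\begin{lemma}\label{lem:rates}
Under the hypotheses of Theorem~\ref{thm:levels}, every $S\in H^{(k)}$ satisfies
\[
0<\delta q_d(S)\lesssim q_{d+1}(S)\lesssim\Delta q_d(S).
\]
\end{lemma}

\begin{proof}
\emph{Growth samplers.} One growth step adds a given adjacent node with probability between $1/(k\Delta)$ and $1/\delta$. Expand $\gamma(U,S)$ in~\eqref{eq:growth} over its first step. The upper bound on the step gives $q_d\lesssim q_{d+1}/\delta$. By (F1), each set in the sum for level $d+1$ extends a set in the sum for level $d$. The lower bound on the step then gives $q_d\gtrsim q_{d+1}/\Delta$.

\emph{Window samplers, $d=k-2$.} We use the following consequence of (F1): if a node $a\notin X$ has a neighbor in a state $X$, then some state adjacent to $X$ contains $a$.

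Call a connected $(k-2)$-node subset of $S$ a \emph{core} if both remaining nodes have a neighbor in it. Deleting two leaves of a spanning tree gives a core. The cores are exactly the middle states of the three-state windows with union $S$. Let $D^*$ be the least value of $D_U$ over cores $U$. By~\eqref{eq:window}, $q_{k-2}(S)\asymp1/D^*$ and $q_{k-1}(S)\asymp1$. The claim follows from $\delta\le D^*\le\Delta$.

\emph{Window samplers, $d=k-3\ge2$.} If $X_1,\dots,X_4$ has union $S$, then $X_2\cup X_3$ is a core. So $D_{X_2}D_{X_3}\ge\delta D^*$, and $q_{k-3}\lesssim q_{k-2}/\delta$.

For the converse, choose a core $U$ with $D_U=D^*$ and a spanning tree of $U$. Let $x,x'$ be two leaves of this tree. Attach the remaining nodes $a,a'$ of $S$ to neighbors $u,u'\in U$. It suffices to find adjacent states $X_2\subset U$ and $X_3\subset S$ such that, of the two nodes of $S\setminus(X_2\cup X_3)$, one has a neighbor in $X_2$ and the other has a neighbor in $X_3$. Such a pair extends to a window with union $S$, and $D_{X_2}D_{X_3}\le D^*\Delta$.

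Unless $u=u'\in\{x,x'\}$, we can name the leaves so that $x\ne u$ and $x'\ne u'$. We then take $X_2=U\setminus\{x\}$ and $X_3=U\setminus\{x'\}$.

Otherwise, say $u=u'=x$. Take $X_2=U\setminus\{x'\}$. Since $|U|\ge3$, the tree neighbor of $u$ in $U$ is not $x'$. So $u$ is not a leaf of the tree on $X_2\cup\{a\}$. Obtain $X_3$ by deleting from this tree a leaf other than $a$. The nodes outside $X_2\cup X_3$ are $x'$, which has a neighbor in $X_2$, and $a'$, which is adjacent to $u\in X_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
For either sampler, $\tp S_0$ is the top of the union of two consecutive states in the window. By Lemma~\ref{lem:count}, this gives $\sum_{S:\tp S=v}q_d(S)\lesssim m_{d+1}(v)$. Cauchy--Schwarz then bounds the sum in Lemma~\ref{lem:energy} by $O(L_d)$. Together, Lemmas~\ref{lem:energy} and~\ref{lem:rates} give
\[
\delta(L_{d+1}+T_{d+1})\lesssim L_d+T_d\lesssim\Delta(L_{d+1}+T_{d+1}).
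\]
The theorem follows from $\nu_d\asymp M_d(L_d+T_d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:node}}\label{app:node}

Give a walk in $G$ the weight $\prod_x1/D_x$, where $x$ runs over its interior positions. Let $K(v,u)$ be the total weight of the walks from $v$ to $u$ of length between $1$ and $k-1$. For $v\prec u$, the stationary flow of the node sampler in either direction is $\psi(D_v)K(v,u)/((k-1)Z)$. In this appendix, $\cE$ and $p$ refer to the node sampler, so
\begin{equation}\label{eq:nodeform}
\cE(\varphi)\asymp\frac1Z\sum_{v\prec u}\psi(D_v)K(v,u)(\varphi(u)-\varphi(v))^2 .
\end{equation}

\noindent\textbf{Variance of the node sampler.} Let $Y=\tp S_0$, with $Y=X_0$ on failure. If growth from $v$ reaches $u$, it does so along a path in which each node was chosen as a neighbor of the preceding one. For a fixed path, and fixed times at which its nodes are added, the probability is at most the weight of the path divided by $D_v$. Hence $\Pr[X_0=v,\,Y=u]\lesssim\psi(D_v)K(v,u)/Z$ for $v\prec u$. Since $Y\succeq X_0$, equation~\eqref{eq:nodeform} verifies the hypothesis of Lemma~\ref{lem:var}. Thus
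\begin{equation}\label{eq:nodevar}
\nu_\psi\asymp\sum_S\frac{f(S)^2}{p(S)}+\sup_\varphi\frac{(b\cdot\varphi)^2}{\cE(\varphi)} .
\end{equation}

\noindent\textbf{Sampling term.} Let $U\in H^{(d+1)}$ and $v=\tp U$. By~\eqref{eq:dom}, $\pi(v)\ge D_v^d/(AM_d)$. Growth from $v$ passes through $U$ with probability $\gtrsim D_v^{-d}$. So for every $S\supseteq U$,
\[
p(S)\gtrsim\frac{\gamma(U,S)}{AM_d}.
\]
By~\eqref{eq:growth}, this gives $p\gtrsim p_d/A$ for the growth sampler. For a window $X_1,\dots,X_l$ with union $S$, take $U=X_1\cup X_2$. Each later transition $X_i\to X_{i+1}$ adds a new node that has a neighbor in $X_i$. Hence $\gamma(U,S)\gtrsim\prod_{i=2}^{l-1}1/D_{X_i}$, and~\eqref{eq:window} gives $p\gtrsim p_d/A$ again.

\noindent\textbf{Energy term.} Let $v\prec u$, and let $X$ be a state counted by $w_d(v,u)$. There is a path from $v$ to $u$, of some length $r\le d$, whose nodes other than $u$ lie in $X$. Its interior degrees are at most $D_v$, so its weight is at least $D_v^{1-r}$. Given the path, (F3) leaves $O(D_v^{d-r})$ choices for $X$. Summing over paths gives
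\[
w_d(v,u)\lesssim D_v^{d-1}K(v,u).
\]
With~\eqref{eq:dom} and~\eqref{eq:nodeform}, we obtain
\begin{equation}\label{eq:forms}
Q_d(\varphi)\lesssim AM_d\,\cE(\varphi).
\end{equation}
The second term of~\eqref{eq:nodevar} is therefore $O(AM_dT_d)$. Theorem~\ref{thm:formula} now gives $\nu_\psi\lesssim A\nu_d$.

\noindent\textbf{Relaxation time.} Let $\psi(x)=x^{d-1}$, so that $Z=M_d$ and $A=1$. We claim that for all $\varphi$ and $\mu$,
\begin{equation}\label{eq:mass}
\sum_vD_v^d(\varphi(v)-\mu)^2\lesssim\sum_{X\in H^{(d)}}D_X(\varphi(\tp X)-\mu)^2+M_d\,\cE(\varphi).
\end{equation}
Call $v$ \emph{large} if $D_v\ge d$, and \emph{small} otherwise. For large $v$, there are $\asymp D_v^{d-1}$ states $X$ formed by $v$ and $d-1$ of its neighbors. Summing over these states,
\[
D_v^d(\varphi(v)-\mu)^2\lesssim\sum_XD_v\Big[(\varphi(\tp X)-\mu)^2+(\varphi(\tp X)-\varphi(v))^2\Big].
\]
Each $X$ arises from at most $d$ nodes $v$, and $D_v\le D_X$. A neighbor $u\succ v$ is the top of at most $D_v^{d-2}$ of these states, and $K(v,u)\ge1$. By~\eqref{eq:nodeform}, the sum over large nodes obeys~\eqref{eq:mass}.

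For small $v$, choose a state $X$ containing $v$. If $X$ has a large node, let $u$ be one nearest to $v$ within $X$. Otherwise let $u=\tp X$. In both cases $u\succeq v$, and a path of length below $d$ joins $v$ to $u$ through small nodes. So $u=v$ or $K(v,u)\gtrsim1$, and each $u$ is chosen by $O(D_u)$ nodes $v$. The small nodes thus contribute at most a constant times
\[
M_d\,\cE(\varphi)+\sum_{u\text{ chosen}}D_u(\varphi(u)-\mu)^2 .
\]
The terms with large $u$ were bounded above. Each small chosen $u$ is the top of a state, so its term occurs on the right of~\eqref{eq:mass}. This proves~\eqref{eq:mass}.

Take $\mu$ to be the stationary mean of $\varphi\circ\tp$ on $G^{(d)}$. The first sum on the right of~\eqref{eq:mass} is then $O(\tau_dQ_d(\varphi))$. By~\eqref{eq:forms} and $\tau_d\ge1/2$, we get $\Var_\pi\varphi\lesssim\tau_d\,\cE(\varphi)$. Hence $\tau_\psi\lesssim\tau_d$. \qed

\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

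\noindent\textbf{Construction.} Take a bipartite expander of bounded degree~\cite{hlw} with $\asymp s^{k\alpha}$ nodes, of which at least $(k+1)s^k$ lie on one side. Add a hub with $s^k$ neighbors in the expander. Add $s^{k-1}$ disjoint $k$-cliques, and give each clique node $s$ neighbors in the expander. Choose all these neighbors to be distinct and on the same side.

The added cliques are the only $k$-cliques. We have $\Delta=s^k$, $C\gtrsim\Delta^{k-1}$, and $M_j\asymp n+\Delta^j$ for real $j\in[1,k-1]$. The statistic gives
\[
f(S)=s^{1-k}\,\mathbf 1\{S\text{ is a clique}\}-1/C .
\]

\noindent\textbf{Energy term.} Given $\varphi$, let $\mu$ be its mean on the expander. By expansion, the nodes of the expander contribute $O(Q_1(\varphi))$ to $\sum_vD_v(\varphi(v)-\mu)^2$. For an added node $v$, summing over its neighbors $u$ in the expander gives
\[
D_v(\varphi(v)-\mu)^2\lesssim\sum_u\big[(\varphi(v)-\varphi(u))^2+(\varphi(u)-\mu)^2\big].
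\]
Each $u$ is used at most once. So the whole sum is $O(Q_1(\varphi))$, and $\tau_1=O(1)$. Cauchy--Schwarz and $m_k(v)\lesssim D_v^{k-1}$ then give
\[
T_1\lesssim\sum_v\frac{b(v)^2}{D_v}\lesssim\frac1{s^k}+\sum_v\frac{m_k(v)^2}{C^2D_v}\lesssim\frac1\Delta+\frac{\Delta^{k-2}}{C}\lesssim\frac1\Delta .
\]
In this graph, $m_{d+1}(v)\gtrsim D_v$ whenever $m_{d+1}(v)>0$. For added nodes this follows by counting stars, and all other nodes have bounded degree. Repeated use of Lemma~\ref{lem:energy} gives $T_d\lesssim1/\Delta$ at every level.

\noindent\textbf{Sampling term.} By~\eqref{eq:window} and~\eqref{eq:growth}, a complete sampler has $q_d(S)\gtrsim D_S^{\,d+1-k}$ for all $S$, and $q_d(S)\asymp s^{d+1-k}$ for cliques. The cliques contribute $\asymp s^{-d}$ to $L_d$. The other sets contribute $O(\Delta^{k-1-d}/C)=O(\Delta^{-d})$. Therefore
\[
\nu_d\asymp M_ds^{-d}\asymp ns^{-d}+s^{(k-1)d}.
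\]
This is the stated formula, because $n^{1-1/k}\asymp s^{(k-1)\alpha}$.

\noindent\textbf{Node sampler.} Apply Corollary~\ref{cor:all} with the real exponent $\alpha$. Since $M_\alpha\asymp n$, it gives $\psi^*(D_v)/Z\gtrsim D_v^{\alpha-1}/(n\log n)$. Growing from the top node gives $p(S)\gtrsim D_S^{\,\alpha+1-k}/(n\log n)$. By~\eqref{eq:nodeform}, $\cE(\varphi)\gtrsim Q_1(\varphi)/(n\log n)$. Substituting into~\eqref{eq:nodevar},
\[
\nu_{\psi^*}\lesssim n\log n\,\big(s^{-\alpha}+\Delta^{-\alpha}+T_1\big)\lesssim n^{1-1/k}\log n .
\]
This completes the proof. \qed

\end{document}
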